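# A Two-Way Typing Translation for Shape, Size and Order on Heaps of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alias Refinement Types (ART) verify linked structures with heap-free refinements, and their main theorem translates typings into separation logic proofs. We present *Ported Refinement Types* (PRT), a reformulation for first-order recursive programs that can unfold a structure at any pointer. Every PRT typing yields a separation logic proof. Conversely, a proof yields a typing in quantifier-free Presburger arithmetic, whatever inductive lemmas its entailments need, provided that (1) its assertions combine monadic second-order shapes with sizes, extreme values and non-strict order, (2) its heaps have bounded treewidth, and (3) the footprints of its calls are described by shape and share only named locations with their frames. We derive a terminating inference algorithm that needs no predicate templates. It is complete for such proofs built from guarded linear equations, within a given bound on treewidth, quantifier rank and ghost variables. No sound, effective system has the converse property on a minor-closed class of unbounded treewidth, or for arbitrary recursive measures.

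## 1 Introduction

A separation logic proof about a linked structure needs two creative steps. One must find the invariants, and one must prove the entailments between them, often by induction. Bakst and Jhala [1] automate much of this work with ART. An alias type system tracks shape, while sizes and data are described by pure refinements, which are inferred from Horn clauses. Their Typing Translation theorem turns each typing into a separation logic proof.

That theorem does not say which proofs can be recovered as typings. Some cannot: ART needs a tree-like backbone, and its authors note that it rejects a function returning a pointer arbitrarily deep into a list. Later work gives exact Horn encodings of arbitrary heaps [6]. There, however, completeness means that a set-theoretic solution exists. It does not promise a solution in a logic that a solver can check.

Our approach is to summarize heap *fragments*, relative to the variables that point into them. We construct summaries for which Presburger arithmetic defines both the effect of joining two fragments and the exact set of summaries that occur at a given treewidth. The first property permits unfolding anywhere. The second replaces inductive lemmas.

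We make three contributions.

- **A two-way typing translation** (Theorem 1). Typings give proofs on all heaps. Proofs satisfying conditions (1)–(3) above give typings with decidable checking. Interior pointers, cycles and sharing are allowed, and no backbone is needed.
- **Complete inference** (Theorem 2). For such proofs built from guarded linear equations, a top-level specification and one numerical bound suffice to infer all intermediate types.
- **Matching limits** (Theorem 3). Among minor-closed classes of heap graphs, an effective converse exists exactly for those of bounded treewidth. For arbitrary recursive measures it fails already on lists.

PRT is a core calculus with a fixed family of measures, so it is not a syntactic extension of ART. Section 4 compares their scope.

## 2 Overview

**Interior Pointers.** The following code inserts `v` into a non-empty sorted list whose first element is at most `v`.

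```
function seek(x, v) {
  var p = x;
  while (p.next != null && p.next.data <= v) p = p.next;
  return p;
}
function insert(x, v) {
  var p = seek(x, v);
  var y = new;  y.data = v;  y.next = p.next;  p.next = y;
}
```

No fixed number of unfoldings at `x` exposes the cell returned by `seek`.

**Ports and Summaries.** We call the variables in scope *ports*. A heap binder in PRT names a vector of integers, the *summary* of a fragment relative to the ports. Its coordinates record, for example, whether `x` reaches `p`, how many cells lie between them, and the largest value in those cells.

**Unfold and Fold.** Unfolding at `p` splits off one cell, with value $d$. The remainder consists of a front segment and a back segment. Its summary includes their lengths $n_1,n_2$, their sortedness bits $o_1,o_2$, the maximum $hi$ of the front and the minimum $lo$ of the back. When both segments are non-empty,

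$$len=n_1+1+n_2,\qquad sorted\iff o_1\wedge o_2\wedge hi\le d\le lo.$$

Folding uses equations of the same kind, with the updated cell.

**Ranges.** Such equations are not enough. A non-empty full binary tree has one more leaf than it has inner nodes. If a candidate summary violates this law, unfolding merely passes the violation to the remainder. We therefore compute a formula $R$ that holds of exactly the summaries of heaps of treewidth at most $k$. Every counterexample to a typing constraint that respects $R$ can then be turned into an actual heap.

## 3 Type Inference

We state the results here and prove them in the appendices. Presburger formulas may test divisibility by constants, so their quantifiers can be eliminated effectively.

### 3.1 Type Rules

**Heaps.** Let $Loc$ be a countably infinite set containing $null$. A heap $h$ is a finite partial map from $Loc\setminus\{null\}$ to records. A record has an integer field $f_0$, called `data`, and pointer fields $f_1,\dots,f_m$, where $m\ge2$. The set $locs(h)$ contains the allocated locations and the targets of their pointers.

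The *graph* of $h$ is the simple undirected graph that its pointers induce on $locs(h)\setminus\{null\}$. The *width* of $h$ is the treewidth of this graph.

**Programs.** A program is a finite set of mutually recursive functions. Each has parameters, which are never assigned, and locals, which start at $null$ or $0$. Some locals are results. The body is a flow graph with an entry and an exit. Its edges carry the primitive statements of Table 1 or calls $\bar y=g(\bar x)$.

Expressions $e$ are variables or linear integer terms. Conditions $b$ are Boolean combinations of pointer equalities and linear inequalities. A run *fails* if it violates an assertion, or accesses or frees an unallocated location. The statement `new` returns any non-null location that occurs neither in the heap nor in a program variable on the call stack.

A function $f$ may also have *ghost* parameters of either sort, which do not affect execution. We write $P_f$ for its parameters and ghosts, $O_f$ for $P_f$ with the results added, and $V_f$ for all its variables. Every set of ports includes the constant $null$.

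**Shape Formulas.** A *state* over a set $V$ of ports is a pair $(s,h)$ of a store on $V$ and a heap. We view it as a structure with universe $Loc$, having:

- a constant for each pointer port;
- a unary relation $alloc$ and a binary relation for each pointer field;
- for each integer port $x$, the sets of allocated $u$ with $u.\mathtt{data}<x$ and with $u.\mathtt{data}=x$.

A *shape formula* is a monadic second-order (MSO) formula over this structure. Examples are $emp$, the singleton heap $x\mapsto\bar w$, and a sentence $TW_k$ expressing width at most $k$ (Appendix A).

Heaps $h_1,h_2$ are *$s$-separated* if their domains are disjoint and every location in $locs(h_1)\cap locs(h_2)$ is the value of a port. The formula $\alpha*\beta$ says that the heap splits into separated parts satisfying $\alpha$ and $\beta$. This is the strong separating conjunction of Pagel and Zuleger [23]. Shape formulas are closed under it, by quantifying over the domain of one part.

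**Assertions.** For a shape formula $\varphi$, we define five *observations*. Here $u,v$ range over allocated locations.

| Observation | Value |
|---|---|
| $[\varphi]$ | 1 if the sentence $\varphi$ holds, otherwise 0 |
| $\#\varphi$ | the number of $u$ with $\varphi(u)$ |
| $\min\varphi$, $\max\varphi$ | the extreme data values of these $u$, or 0 if there are none |
| $\mathrm{ord}\,\varphi$ | 1 if $\varphi(u,v)$ always implies $u.\mathtt{data}\le v.\mathtt{data}$, otherwise 0 |

An *assertion* is a Presburger formula over observations, integer ports and integer *logical variables*. Logical variables and quantified integer variables do not occur inside shape formulas.

**Summaries.** Fix a quantifier rank $q$ and a width $k\ge1$. Up to a computable normal form, there are finitely many observations over $V$ of rank at most $q$. The *summary* $\mu(s,h)$ is the vector of their values.

For an assertion $A$ of rank at most $q$, let $\widehat A(z)$ replace each observation with the corresponding coordinate of $z$. Then $(s,h)\models A$ iff $\widehat A(\mu(s,h))$ holds for the integer values in $s$.

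For a sort-preserving map $\sigma:U\to V$ fixing $null$, renaming ports gives a selection of coordinates $\sigma^\sharp$ with $\mu(s\circ\sigma,h)=\sigma^\sharp\mu(s,h)$. We write $\iota$ for any inclusion of port sets.

**Lemma 1 [Folding].** *One can compute a Presburger-definable operation $\otimes$ such that, for all $s$-separated heaps $h_1,h_2$,*
$$\mu(s,h_1\uplus h_2)=\mu(s,h_1)\otimes\mu(s,h_2).$$

**Lemma 2 [Range].** *One can compute a Presburger formula $R(z)$, with the integer ports as further free variables, that holds iff $z=\mu(s,h)$ for some state of width at most $k$ with those integer values.*

**Unfold and Fold.** Write $tw(z)$ for $\widehat{TW_k}(z)$. Let $sep(z_1,z_2)$ say that $z_1,z_2$ record the same equalities between pointer ports, and that no port is allocated in both. Define

$$\begin{aligned}
\mathsf{Unfold}(z;z_1,z_2)&\doteq sep(z_1,z_2)\wedge z=\iota^\sharp(z_1\otimes z_2)\wedge\big(tw(z)\Rightarrow R(z_1)\wedge R(z_2)\big),\\
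\mathsf{Fold}_\sigma(z_3,z_2;z')&\doteq sep(z_3,z_2)\wedge z'=\sigma^\sharp(z_3\otimes z_2),\\
\mathsf{Name}_\sigma(y;z)&\doteq y=\sigma^\sharp z\wedge\big(tw(y)\Rightarrow R(z)\big).
\end{aligned}$$

The last constraint describes one heap over two sets of ports.

**Primitive Statements.** For each row of Table 1, let $W$ extend $V_f$ by the fresh variables $w$ or $\bar w=w_0,\dots,w_m$. The map $\sigma:V_f\to W$ is the identity except as shown.

| Statement | Guard $G$ | Before $A$ | After $A'$ | $\sigma$ |
|---|---|---|---|---|
| $y=e$ | true | $emp\wedge w=e$ | $emp$ | $\sigma y=w$ |
| $y=*$ (any integer) | true | $emp$ | $emp$ | $\sigma y=w$ |
| assume $b$ | true | $emp\wedge b$ | $emp$ | |
| assert $b$ | $b$ | $emp\wedge b$ | $emp$ | |
| $y=x.f_i$ | $alloc(x)$ | $x\mapsto\bar w$ | $x\mapsto\bar w$ | $\sigma y=w_i$ |
| $x.f_i=y$ | $alloc(x)$ | $x\mapsto\bar w$ | $x\mapsto\bar w[y/w_i]$ | |
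| free$(x)$ | $alloc(x)$ | $x\mapsto\bar w$ | $emp$ | |
| $y=$ new | true | $emp$ | $w\mapsto(0,null,\dots,null)$ | $\sigma y=w$ |

*Table 1. Primitive statements.*

Each statement also has a frame condition $B$. For `new`, it says that $w$ does not occur in the heap and differs from $null$ and all program variables. Otherwise it is true.

A statement fails exactly when $G$ is false. In the outermost stack frame, its steps are exactly

$$(t\circ\iota,\ h_1\uplus h_2)\ \longrightarrow\ (t\circ\sigma,\ h_3\uplus h_2),\tag{1}$$

where $t$ is a store on $W$, both $h_1$ and $h_3$ are $t$-separated from $h_2$, and $h_1,h_2,h_3$ satisfy $A,B,A'$ respectively under $t$.

**Calls.** A *footprint* for a call $\bar y=g(\bar x)$ in $f$ consists of:

- fresh pointer variables $\bar w$, the *witnesses*;
- a map $a:P_g\to V_f\cup\bar w$ that sends the parameters to $\bar x$ and instantiates the ghosts;
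- shape sentences $\alpha,\beta$ over $V_f\cup\bar w$, describing the part passed to $g$ and the part retained.

Put $S\doteq\exists\bar w.\,\alpha*\beta$, with separation taken over $V_f\cup\bar w$. Let $W=V_f\cup\bar w\cup\bar r$ for fresh variables $\bar r$. The map $a':O_g\to W$ extends $a$ by sending the results to $\bar r$. The map $\sigma:V_f\to W$ sends $\bar y$ to $\bar r$ and fixes everything else.

**Type Judgements.** A *physical annotation* chooses $k$, $q$, the ghosts and the footprints. We require $q$ to bound the ranks of the shape formulas used in the rules below.

A *typing* adds Presburger refinements $in_f(z_0)$ and $out_f(z_0,z)$ for each function, and $\kappa_p(z_0,z)$ for each program point. The binder $z_0$ is the entry summary, over $P_f$. The binder $z$ is over $O_f$ in $out_f$ and over $V_f$ in $\kappa_p$. A refinement may mention its integer ports, and a superscript renames them. The following implications must be valid.

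- **T-Fun**, for each function $f$, where $Init$ says that its locals are $null$ or $0$:

$$\begin{aligned}
in_f(z_0)\wedge\mathsf{Name}_\iota(z_0;z)\wedge\widehat{Init}(z)&\Rightarrow\kappa_{entry}(z_0,z),\\
\kappa_{exit}(z_0,z)&\Rightarrow out_f(z_0,\iota^\sharp z).
\end{aligned}$$

- **T-Prim**, for each primitive edge from $p$ to $p'$. With $\Gamma\doteq\kappa_p(z_0,z)\wedge\mathsf{Unfold}(z;z_1,z_2)\wedge\widehat A(z_1)\wedge\widehat B(z_2)$:

$$\begin{aligned}
\kappa_p(z_0,z)&\Rightarrow\widehat G(z),\\
\Gamma\wedge\widehat{A'}(z_3)\wedge R(z_3)\wedge\mathsf{Fold}_\sigma(z_3,z_2;z')&\Rightarrow\kappa^\sigma_{p'}(z_0,z').
\end{aligned}$$

- **T-Call**, for each call edge from $p$ to $p'$. With $\Gamma\doteq\kappa_p(z_0,z)\wedge\mathsf{Unfold}(z;z_1,z_2)\wedge\widehat\alpha(z_1)\wedge\widehat\beta(z_2)$:

$$\begin{aligned}
\kappa_p(z_0,z)&\Rightarrow\widehat S(z),\\
\Gamma&\Rightarrow in_g^a(a^\sharp z_1),\\
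\Gamma\wedge out_g^{a'}(a^\sharp z_1,y)\wedge\mathsf{Name}_{a'}(y;z_3)\wedge\mathsf{Fold}_\sigma(z_3,z_2;z')&\Rightarrow\kappa^\sigma_{p'}(z_0,z').
\end{aligned}$$

These are Presburger formulas, so type checking is decidable.

### 3.2 Refinement Inference

When the refinements are unknown, the rules are Horn clauses. We solve them in a domain determined by the physical annotation alone.

**Basic Refinements.** A *test* is $R(z_0)$, $R(z)$, or a comparison $t\le t'$ in which each side is a coordinate, an integer port, $0$ or $1$. A refinement is *basic* if it is a conjunction of implications $C\Rightarrow E$, where $C$ is a Boolean combination of tests and $E$ is a linear equation with arbitrary integer coefficients. We allow $E$ to be $0=1$.

**Constraint Solving.** The truth values of the tests partition the argument space of each unknown into finitely many *regions*. For a finite set $X$ of points, let $hull(X)$ be the basic refinement that, within each region $D$, defines the affine hull of $X\cap D$.

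The procedure $\mathsf{Solve}$ keeps a set $X_\kappa$ for each unknown $\kappa$, initially empty, and interprets $\kappa$ as $hull(X_\kappa)$. While a clause with an unknown head $\kappa$ is invalid, it finds a counterexample and adds the head's arguments to $X_\kappa$. It then succeeds iff the remaining clauses are valid.

### 3.3 Soundness and Completeness

We represent separation logic proofs as outlines. Their entailments are *semantic*, so they may rest on any argument.

**Definition 1 [Outline].** An *outline* chooses ghosts and footprints, and gives each function $f$ logical variables $\bar n$. It supplies assertions $Pre_f$ over $P_f$, $Post_f$ over $O_f$, and $I_p$ over $V_f$ for each point $p$. For all values of $\bar n$, the following must hold.

- **(Fun)** $Pre_f\wedge Init\models I_{entry}$ and $I_{exit}\models Post_f$.
- **(Prim)** For a primitive edge, $I_p\models G$, and every step (1) from $I_p$ ends in $I_{p'}$.
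- **(Call)** For a call edge, $I_p\models S$. Further, let $t$ be a store on $W$, and let $h_1,h_2$ be $t$-separated heaps satisfying $\alpha,\beta$ with $(t\circ\iota,h_1\uplus h_2)\models I_p$. Let $M$ be the set of values of $g$'s logical variables for which $(t\circ a,h_1)\models Pre_g$. Then:
  1. $M$ is non-empty.
  2. If $h_3$ is $t$-separated from $h_2$ and $(t\circ a',h_3)\models Post_g$ for all values in $M$, then $(t\circ\sigma,h_3\uplus h_2)\models I_{p'}$.

The outline has *width $k$* if each $I_p$ holds only in heaps of width at most $k$.

Condition (Call) is a frame rule in the style of ramification [11], so the frame needs no assertion of its own. It follows from the usual combination of framing, instantiation and consequence whenever $\alpha,\beta$ single out the separated split used there.

A triple $\{Pre\}\,f\,\{Post\}$ is *valid* if, for all ghost and logical values, no run of $f$ from $Pre$ fails and every terminating run ends in $Post$.

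**Theorem 1 [Two-Way Typing Translation].**

*(a) Every typing translates effectively into an outline. For each $f$, the triple*
$$\{z_0=\mu\wedge in_f(z_0)\}\ f\ \{out_f(z_0,\mu)\}$$
*is valid, where $\mu$ is the vector of observations. No bound on the width of the heaps is assumed.*

*(b) Given $k\ge1$, every outline of width $k$ translates effectively into a typing with the same ghosts and footprints and with quantifier-free refinements. The triples that (a) assigns to this typing imply the outline's triples $\{Pre_f\}\,f\,\{Post_f\}$.*

**Corollary 1 [Soundness].** *In a typed program, a run of $f$ from a state whose summary satisfies $in_f$ has no memory error and no assertion failure.*

An assertion is *basic* if it is a conjunction of implications $C\Rightarrow E$ as above, with tests that compare observations, integer variables, $0$ and $1$. In particular, every shape sentence is equivalent to a basic assertion. An outline is *basic* if all its assertions are basic and each precondition has conjuncts equating every logical variable with an observation.

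**Theorem 2 [Inference].** *There is a terminating algorithm that takes a program, assertions $Pre,Post$ for a function `main`, and a bound $K\ge1$, and has the following properties.*

1. *If it returns a typing, then $\{Pre\wedge TW_K\}$ `main` $\{Post\}$ is valid.*
2. *It returns a typing whenever the specification extends to a basic outline whose width, quantifier ranks, ghosts per function and witnesses per call are all at most $K$.*

## 4 Expressiveness and Limitations

**Expressiveness.** Reachability is definable in MSO. So are list segments, doubly linked and cyclic lists, and trees with parent pointers or linked leaves. More generally, MSO defines the inductive predicates of Iosif, Rogalewicz and Šimáček [12], whose models have bounded treewidth.

Observations express five of the seven kinds of property evaluated in [1]:

- *Len* is $\#\mathit{true}$.
- *Keys* uses $\#(u.\mathtt{data}=c)$ for a ghost $c$. A specification holds for all $c$, so it describes the whole multiset of keys.
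- *Sort* is $\mathrm{ord}(u\text{ reaches }v)$.
- *Heap* is $\mathrm{ord}(v\text{ reaches }u)$.
- *BST*, with non-strict order, is $\mathrm{ord}(u\text{ is in the left subtree of }v\text{, or }v\text{ is in the right subtree of }u)$.

For example, one basic assertion says that `insert` produces a sorted list with one more cell and exactly one more occurrence of `v`.

**Limitations.** PRT omits polymorphism and user-defined measures, and we make no claim about black heights or traversal numberings. The construction is non-elementary in $q$, and we have not implemented it.

Some restriction on both width and measures is unavoidable. A *closed* program has a function `main` with no parameters. It is *safe* if no run from the empty heap fails. Its outlines are required to have precondition $emp$ for `main`. A *verifier* is a recursively enumerable set of safe closed programs. Any sound type system with checkable derivations gives one.

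**Theorem 3 [Limits].**

*(a) Let $\mathcal C$ be a minor-closed class of finite graphs. Consider the closed programs with an outline whose assertions $I_p$ hold only in heaps with graph in $\mathcal C$. Some verifier contains them all iff $\mathcal C$ has bounded treewidth.*

*(b) Suppose assertions may also use list catamorphisms with values in $\mathbb Z^3$ and Presburger-definable step functions. Then no verifier contains all closed programs with an outline of width 1.*

## 5 Related Work

**Physical and Logical Type Systems.** We take from ART [1] the division into physical and logical information, heap binders, and the instantiation of measures at folds and unfolds. Maeda et al. [18] extend alias types with separating implication. Flux [16] and RustHorn [20] support interior references through Rust's ownership discipline, and RustHorn's reduction to Horn clauses is exact. Fujiwara et al. [9] treat pointer arithmetic and nested arrays, with an incomplete inference procedure. We know of no earlier refinement type system with a converse like Theorem 1(b).

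**Horn Encodings.** Esen, Rümmer and Weber [6] give sound and complete integer encodings of arbitrary heaps. Faella and Parlato [8] encode executions that visit each node of an input tree boundedly often. Wolff et al. [29] give a sound arithmetic abstraction based on flows. Theorem 1 adds a definability guarantee: a proof in a rich heap logic forces a *Presburger* solution, however often cells are visited. For singly linked lists, the closest precursor is the translation to counter automata of Bouajjani et al. [2].

**Automatic Separation Logics.** Elad, Murali and Shoham [7] show that folding and unfolding inductive definitions is sound for a weaker semantics, and so misses valid entailments. Murali et al. [22] obtain completeness for first-order semantics. Our converse concerns finite heaps and standard integers.

PALE [21] and the procedure of [12] decide shape properties through MSO, and STRAND [17] adds data. Herrmann, Peth and Rudolph [10] decide richer cardinality constraints than ours on bounded treewidth, without ordered data. These are procedures for checking given formulas. We need the composition law and the exact range of one summary that combines shape, size and order.

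**Inference.** Compositional MSO evaluations go back to Courcelle and Mosbah [5]. Restricting a catamorphism to its range is used for algebraic data types by Pham, Gacek and Whalen [24] and by Katsura et al. [14]. We borrow both ideas. $\mathsf{Solve}$ combines liquid typing [27], Karr's affine domain [13], and the counterexample-driven abstraction of Reps, Sagiv and Yorsh [25]. Theorem 3(a) is an analogue for verifiers of Seese's theorem [28].

## A Properties of Summaries

We use three classical facts about MSO over finite signatures of relations and constants.

**Fact 1 [Composition; 19].** For each $q$ there is a computable finite set of rank-$q$ sentences, called *$q$-types*, of which every structure satisfies exactly one. Every sentence of rank at most $q$ is effectively equivalent to a disjunction of them. The $q$-type of a disjoint union is a computable function of the $q$-types of its parts. The same holds for the image of a structure under a quantifier-free interpretation.

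Free location variables are treated as constants. Disjunctions of $q$-types are the normal forms used in §3.1.

**Fact 2 [Width; 4, 15].** From $k$ one can compute the forbidden minors for treewidth at most $k$, and hence an MSO sentence defining that class.

**Fact 3 [Semilinearity; 4].** Given $k$ and an MSO formula $\psi(X_1,\dots,X_j)$ over labelled directed graphs, one can compute a Presburger formula defining
$$\{(|X_1|,\dots,|X_j|): H\models\psi(\bar X)\text{ for some finite }H\text{ of treewidth at most }k\}.$$

*Proof of Lemma 1.* Take the disjoint union of the structures $(s,h_1)$ and $(s,h_2)$, and identify the two copies of each pointer port. This is a quantifier-free interpretation: delete the second copies and transfer their relations to the first.

By separation, the result is isomorphic to $(s,h_1\uplus h_2)$. The locations that are neither used nor named form a countably infinite set without relations in both structures. The same argument applies with up to two allocated locations marked. A mark on a deleted copy moves to the first copy, and the $q$-types reveal when this happens. By Fact 1, a computable function $F$ gives the marked $q$-type of the union from those of the parts.

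Split into cases on the unmarked $q$-types $\theta_1,\theta_2$ of the parts, which their summaries record. They determine every $[\varphi]$.

For unary $\varphi$, viewed as a set of $q$-types, put
$$\varphi_1=\{\tau:F(\tau,\theta_2)\in\varphi\},\qquad\varphi_2=\{\tau:F(\theta_1,\tau)\in\varphi\}.$$
The set that $\varphi$ defines in the union is the disjoint union of the sets that $\varphi_i$ defines in $h_i$. Hence the counts add. The extrema are the minimum and maximum over the non-empty parts, and the counts show which parts are empty.

For binary $\varphi$, the pairs lying within one $h_i$ are likewise selected by a set of $q$-types of $h_i$. One $\mathrm{ord}$ coordinate of $h_i$ says whether they are all ordered.

Now let $u\in dom(h_1)$ and $v\in dom(h_2)$ have $q$-types $\tau,\tau'$ in their parts. Whether $\varphi(u,v)$ holds depends only on $\tau,\tau'$. So all such pairs satisfying $\varphi$ are ordered iff
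$$\max\tau\text{ in }h_1\ \le\ \min\tau'\text{ in }h_2$$
for all non-empty classes $\tau,\tau'$ with $F(\tau,\tau')\in\varphi$. The remaining pairs are symmetric. All these conditions are Presburger. On vectors that record no unique $q$-type, let $\otimes$ return the zero vector. ∎

*Proof of Lemma 2.* We first show that boundedly many data values suffice.

Given $(s,h)$, form a set $E$ containing:

- the values of the integer ports;
- the value of every $\min$ and $\max$ coordinate over a non-empty set;
- the data of one violating pair for every $\mathrm{ord}$ coordinate equal to 0.

Then $|E|\le N$, where $N$ is the number of integer ports plus twice the number of coordinates.

Replace each data value $d$ by $\rho(d)=\max\{e\in E:e\le d\}$. If a cell with value $d$ has $q$-type $\tau$, then $\min\tau\in E$. Thus $\rho(d)$ exists and $\min\tau\le\rho(d)\le d$. Cells of the same $q$-type compare in the same way with every integer port. So $\min\tau$ and $d$ do, and therefore $\rho(d)$ does too.

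The relational structure is thus unchanged, and so are all truth values and counts. The map $\rho$ is monotone and fixes $E$. It therefore preserves the extrema, the true $\mathrm{ord}$ coordinates and the chosen violations. The summary and the width are unchanged.

Call a state *small* if its data and integer ports lie in $\{1,\dots,N\}$. For integers $e_1<\dots<e_N$, we *stretch* a small state by replacing each $i$ with $e_i$. By the preceding argument, the summaries at width at most $k$, together with their integer port values, are exactly those of stretched small states of width at most $k$. Stretching changes only the integer ports and the extrema of non-empty sets, by the same replacement.

The *profile* of a small state lists its integer ports and all coordinates other than counts. Its entries lie in $\{0,\dots,N\}$, and an extremum is 0 exactly when its set is empty. There are finitely many candidate profiles $\pi$.

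The structure of a state is the disjoint union of its finite part, on the used and named locations, and an infinite set without relations. The latter has the $q$-type of a set of $2^q$ elements. By Fact 1, shape formulas about allocated locations can be rewritten over the finite part.

Represent the ports and small data values there by vertex labels. One MSO sentence then says that a labelled graph represents a small state of width at most $k$ with profile $\pi$. The counted sets are MSO-definable. These graphs have treewidth at most $k+1$, allowing for $null$. Fact 3 gives a Presburger formula $S_\pi$ for their vectors of counts. Finally, put

$$R(z)\doteq\exists e_1<\dots<e_N.\ \bigvee_\pi\big(Match_{\pi,\bar e}(z)\wedge S_\pi(\text{counts of }z)\big),$$

where $Match_{\pi,\bar e}$ equates the integer ports and the other coordinates with the entries of $\pi$ stretched by $\bar e$. ∎

**Lemma 3 [Realization].** *Fix values for the integer ports. Suppose $z_1,\dots,z_j$ satisfy $R$ and record the same equalities between pointer ports. Then there are a store $t$ with these integer values and heaps $h_i$ of width at most $k$ with $\mu(t,h_i)=z_i$. They can be chosen so that, for $i\ne i'$, the heaps $h_i,h_{i'}$ are $t$-separated whenever $sep(z_i,z_{i'})$.*

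*Proof.* Lemma 2 gives a state $(t_i,h_i)$ for each $z_i$. Summaries are invariant under permutations of $Loc$ that fix $null$. Since the port equalities agree, we can permute each state so that all the stores equal one $t$, and the unnamed locations of different heaps are distinct. A location allocated in two heaps must then be a port value, which $sep$ excludes. ∎

## B Proof of the Typing Translation

### B.1 Validity of Outlines

**Lemma 4 [Locality].** *Consider a run of a call to $g$ on $h_1\uplus h_2$, at most up to its return. Replay its steps on $h_1$ with no caller. Unless the replay fails, the original run does not fail, has the same stores in the replayed frames, and has the replay's heap extended by $h_2$. Every location common to the replay's heap and $locs(h_2)$ is $null$, an argument, or in $locs(h_1)$.*

*Proof.* By induction on the steps. An access that succeeds in the replay touches the same cell in the original run and leaves $h_2$ unchanged. Conditions depend only on stores. Apart from $null$, locations enter the replay only through `new`. A location fresh for the original configuration is fresh for the replay and lies outside $locs(h_2)$. ∎

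**Lemma 5 [Outlines].** *The triples $\{Pre_f\}\,f\,\{Post_f\}$ of any outline are valid.*

*Proof.* We show by induction on $\ell$, for all functions and all ghost and logical values, the following claim. A run of $f$ from $Pre_f$ of at most $\ell$ steps does not fail, and satisfies $I_p$ whenever it is at $p$ in its outermost frame.

Follow the run along the edges of that frame. Conditions (Fun) and (Prim) handle the entry and the primitive edges.

At a call, $S$ supplies witnesses and a separated split $h_1\uplus h_2$. Any extension $t$ of the store to $\bar r$ still separates it. The set $M$ of Definition 1 does not depend on this extension and is non-empty.

The callee's part of the run has fewer than $\ell$ steps. Apply the induction hypothesis to its replay on $h_1$, once for each value in $M$. By Lemma 4, the call does not fail. If it returns, the heap is $h_3\uplus h_2$ with $h_3$ separated from $h_2$. Let $t(\bar r)$ be the returned values. By (Fun), $(t\circ a',h_3)\models Post_g$ for every value in $M$. Condition (Call) now gives $I_{p'}$.

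This proves the claim, and (Fun) gives $Post_f$ at the exit. ∎

### B.2 From Typings to Outlines

*Proof of Theorem 1(a).* Take $z_0$ as the logical variables, and put
$$Pre_f\doteq(z_0=\mu\wedge in_f(z_0)),\qquad I_p\doteq\kappa_p(z_0,\mu),\qquad Post_f\doteq out_f(z_0,\mu).$$

By Lemmas 1 and 2, the constraints $\mathsf{Unfold}$, $\mathsf{Fold}$ and $\mathsf{Name}$ hold of the summaries of actual heaps related in the corresponding way. For $\mathsf{Unfold}$, we also use that width cannot increase in a subheap.

**Case (Fun).** Instantiate T-Fun with the summary of the given state.

**Case (Prim).** The first implication of T-Prim gives $G$. For a step (1), put $z_i=\mu(t,h_i)$, and let $z,z'$ summarize the states before and after. The heap $h_3$ has at most one cell, so its width is at most $1\le k$ and $R(z_3)$ holds. The second implication gives $I_{p'}$.

**Case (Call).** The first implication of T-Call gives $S$. Given $t,h_1,h_2$ as in Definition 1, their summaries satisfy $\Gamma$. The second implication gives $a^\sharp z_1\in M$. Given $h_3$ as in item 2, put $z_3=\mu(t,h_3)$ and $y=a'^\sharp z_3$. The hypothesis on $h_3$, at the value $a^\sharp z_1$, is $out_g^{a'}(a^\sharp z_1,y)$. The third implication gives $I_{p'}$.

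Lemma 5 now gives validity, and Corollary 1 follows. ∎

### B.3 From Outlines to Typings

*Proof of Theorem 1(b).* Choose $q$ to bound all ranks in the outline and the rules. Write $pre_f(\bar n,z_0)$ for $\widehat{Pre_f}(z_0)$, and define

$$\begin{aligned}
in_f(z_0)&\doteq R(z_0)\wedge\exists\bar n.\,pre_f(\bar n,z_0),\\
\kappa_p(z_0,z)&\doteq in_f(z_0)\wedge R(z)\wedge\forall\bar n.\,\big(pre_f(\bar n,z_0)\Rightarrow\widehat{I_p}(z)\big),\\
out_f(z_0,z)&\doteq in_f(z_0)\wedge R(z)\wedge\forall\bar n.\,\big(pre_f(\bar n,z_0)\Rightarrow\widehat{Post_f}(z)\big).
\end{aligned}\tag{2}$$

Quantifier elimination makes these formulas quantifier-free.

Fix a valuation that satisfies the premise of a typing implication. Call $\bar n$ *admissible* if $pre_f(\bar n,z_0)$ holds. Every premise implies $in_f(z_0)$, so an admissible value exists. Neither admissibility nor $in_f(z_0)$ is affected by $\sigma$, which fixes $P_f$. Note also that $R$ implies $tw$.

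**Case T-Fun, entry.** From $R(z_0)$ and $\mathsf{Name}$ we get $R(z)$. Realize $z$ by a state. It satisfies $Init$, and its summary over $P_f$ is $z_0$. For every admissible $\bar n$ it therefore satisfies $Pre_f$, and hence $I_{entry}$. This proves $\kappa_{entry}(z_0,z)$.

**Case T-Fun, exit.** Realize $z$. The state satisfies $I_{exit}$, and hence $Post_f$, for every admissible $\bar n$. Its restriction to $O_f$ witnesses $R(\iota^\sharp z)$.

**Case $\widehat G$ and $\widehat S$.** Realize $z$ and choose an admissible $\bar n$. The state satisfies $I_p$, hence $G$ or $S$ respectively.

**Case T-Prim, step.** From $R(z)$ and $\mathsf{Unfold}$ we get $R(z_1)$ and $R(z_2)$, and $R(z_3)$ is a premise. Lemma 3 gives $t,h_1,h_2,h_3$, with $h_1$ and $h_3$ separated from $h_2$. They satisfy $A,B,A'$ respectively, so they form a step (1).

By Lemma 1, its source has summary $z$ and its target has summary $z'$. For every admissible $\bar n$, the source satisfies $I_p$, so the target satisfies $I_{p'}$. An admissible value exists and the outline has width $k$, so the target has width at most $k$. Thus $z'$ satisfies $R$, and $\kappa^\sigma_{p'}(z_0,z')$ holds.

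**Case T-Call, input.** Realize $z_1,z_2$ in the same way. For any admissible $\bar n$, the resulting $t,h_1,h_2$ meet the hypotheses of (Call), so $M$ is non-empty. The state $(t\circ a,h_1)$ has width at most $k$ and summary $a^\sharp z_1$. Together these give $in_g^a(a^\sharp z_1)$.

**Case T-Call, output.** The premise $out_g$ gives $R(y)$, so $\mathsf{Name}$ gives $R(z_3)$. Realize $z_1,z_2,z_3$ together by Lemma 3. The last conjunct of $out_g$ says precisely that $(t\circ a',h_3)\models Post_g$ for all values in $M$.

For every admissible $\bar n$, condition (Call) then gives $(t\circ\sigma,h_3\uplus h_2)\models I_{p'}$. This state has summary $z'$, and we conclude as for T-Prim.

Thus (2) is a typing. Finally, suppose a state satisfies $Pre_f$ at $\bar n$. By (Fun), its heap has width at most $k$. Its summary $z_0$ therefore satisfies $in_f$, and $\bar n$ is admissible. The postcondition $out_f(z_0,\mu)$ then implies $Post_f$ at $\bar n$. ∎

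## C Completeness of Inference

**Lemma 6 [Solving].** *Fix a physical annotation and any of the refinements. Then $\mathsf{Solve}$ terminates. It succeeds iff the remaining refinements have a basic solution.*

*Proof.* Each new point lies outside the current affine hull in its region, so it raises the dimension of that hull. Here the empty hull has dimension $-1$. There are finitely many unknowns and regions, so the loop terminates.

Within each region, a basic refinement is given by linear equations. If it contains $X$, it therefore contains $hull(X)$. Unknowns occur positively in premises. By induction on the iterations, every basic solution contains all the added points, and so contains the computed hulls. A clause with a fixed head that fails for these hulls then fails for every basic solution. If no clause fails, the hulls are a solution. ∎

*Proof of Theorem 2.* Put $k=K$. Up to renaming and normal forms, there are finitely many choices of ghosts and footprints within the bound. For each, choose $q\ge K$ large enough for the rules and the specification. Fix the input and output refinements of `main` by (2), and run $\mathsf{Solve}$.

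If a run succeeds, Theorem 1(a) and (2) give the validity of $\{Pre\wedge TW_K\}$ `main` $\{Post\}$.

Conversely, take a basic outline within the bound. Its preconditions equate $\bar n$ with coordinates of $z_0$, so substitution removes the quantifiers in (2). The conjunct $in_f$ then discharges the antecedent $pre_f$. Each refinement becomes a conjunction of basic formulas and tests, which is basic. By Theorem 1(b), the clauses for this outline's annotation have a basic solution. By Lemma 6, that run succeeds. ∎

## D Proof of the Limits

*Proof of Theorem 3(a).* Suppose $\mathcal C$ has bounded treewidth. Enumerate the closed programs with a typing in which $R(z_0)\wedge\widehat{emp}(z_0)$ implies $in_{\mathtt{main}}(z_0)$. By Theorem 1, this is a verifier containing the required programs.

Otherwise $\mathcal C$ contains every planar graph, since excluding a planar minor bounds treewidth [26].

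A 2-tag system assigns a non-empty word $P(c)$ to each letter $c$. A step removes the first two letters of the current word and appends $P(c)$, where $c$ was the first letter. It is undecidable whether, from a non-empty word $w$, some step has $c$ equal to a designated letter $H$ [3].

The following closed program keeps the whole history of the system. Letters are numbered from 0, and each is held in a variable so that shape formulas can refer to it.

```
build a list spelling w, with all src fields null;
hd = a = its first cell;  b = its last cell;
loop {
  t = a.next;  assume t != null;
  n = a.data;  assert n != H;
  append cells spelling P(n) after b, each with src = a, advancing b;
  a = t.next;  reset the temporaries;
}
```

It is safe iff no step has $c=H$.

**Planarity.** We maintain a plane drawing in which the list segment from `a` to `b` runs along the boundary of one face. This holds for the initial path. Each new cell is adjacent only to `a` and `b`. Drawing it inside that face creates a face bounded by the extended segment and the new `src` edge. Advancing `a` shortens the segment. Intermediate heaps give subgraphs of these drawings, so every reachable heap is planar.

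**Definability.** Assume the program is safe. At the loop head, the integer variables and temporaries have fixed values. We claim that the reachable states are then exactly those satisfying the following MSO conditions.

1. The field `next` links all cells into a null-terminated list from `hd` to `b`, and `a` is at an odd position.
2. The first $|w|$ cells spell $w$ and have null `src` fields.
3. On the other cells $v$, the field `src` is monotone in list order. Its target is at an odd position, precedes `a`, and lies at least two positions before $v$.
4. For each $u$ at an odd position before `a`, the cells whose `src` is $u$ spell $P(u.\mathtt{data})$.

The loop establishes and preserves these conditions. Conversely, suppose they hold with `a` at position $2j+1$. The list $x_1x_2\cdots$ then spells $wP(x_1)P(x_3)\cdots P(x_{2j-1})$. By condition 3, positions $2i-1$ and $2i$ precede the $i$th appended block. Induction on $i$ shows that the $i$th iteration appends exactly that block. Since `new` may choose any fresh address, the state is reached after $j$ iterations.

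Every other reachable state arises from the initial state or a loop-head state along one of finitely many loop-free paths. Each statement on such a path overwrites at most one variable or field, or allocates one cell. All integers lie in a fixed finite set. The earlier state can therefore be described inside the later one, by quantifying over overwritten pointers, splitting cases on overwritten integers, and ignoring the added cells.

The reachable states at every point are thus defined by an assertion. These assertions form an outline with planar heaps, whose exit assertion and postcondition are false. A verifier as in the statement would contain this program iff no step has $c=H$. That property would be recursively enumerable. Its complement is too, contradicting undecidability. ∎

*Proof of Theorem 3(b).* Let $\delta:\mathbb Z^3\to\mathbb Z^3$ be the step function of a deterministic two-counter machine with initial configuration $c_0$. Define a list measure by
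$$\mathsf m(null)=c_0,\qquad \mathsf m(x)=\delta(\mathsf m(x.\mathtt{next})).$$

Consider a program that starts with $c=c_0$ and an empty list $x$. In a loop, it asserts that $c$ is not halting, assigns $c=\delta(c)$, and prepends a new cell to $x$. It is safe iff the machine never halts.

In that case, "the heap is a list from $x$ and $c=\mathsf m(x)$" is an inductive invariant that entails the assertion. At intermediate points, the integer variables are Presburger functions of $\mathsf m(x)$, and the heap has at most one further cell. This gives an outline of width 1. A verifier containing all such programs would enumerate the non-halting two-counter machines, which is impossible. ∎
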